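# SEPARATING MINIMUM-VARIANCE POLICY EVALUATION FROM POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing the behavioral policy that minimizes the variance of an Importance Sampling (IS) estimate is a stochastic control problem, and it has been proposed as a building block for Policy Optimization (PO). In this paper, we compare the complexity of the two problems for a finite horizon $H$, finitely many actions, non-negative returns, and unrestricted behavioral policies. First, for positive returns, we determine the exact worst-case rate of policy iteration on the IS second moment. The rate does not depend on the horizon, and it places tabular variance minimization in NC, whereas PO is P-complete. Second, with a simulator, $A$ actions, and returns in $[0,1]$, an expected $(AH/\epsilon)^{O(\log\log(1/\epsilon))}$ queries per step bring the variance within $\epsilon$ of its minimum, for any number of states. For large $H$ and small $\epsilon\ge2^{-H}$, we show that $H^{\Omega(\log\log(1/\epsilon))}$ queries are necessary. PO needs $\Omega(2^H)$. Third, for every explicitly given partially observable MDP with a finite-memory target policy, we compute a behavioral policy whose second moment is within a factor $1+\epsilon$ of the minimum, in randomized quasi-polynomial time. No observability or coverage assumption is made, and the return may be an exponentially rare event. Approximate PO in these models is NP-hard.

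## 1 INTRODUCTION

Importance Sampling (IS) can estimate the performance of a target policy with less variance than on-policy sampling, provided that the behavioral policy is chosen well. This choice, known as off-policy variance minimization (Off-VM), has been approached through stochastic gradients (Hanna et al., 2017) and through dynamic programming (Dupuis & Wang, 2004; Mukherjee et al., 2022; Liu & Zhang, 2024). Metelli et al. (2023) connected it to Policy Optimization (PO). They proved that the minimum-variance behavioral policy improves on the target for a transformed return, and they designed a PO algorithm whose inner loop is Off-VM.

The value of such a reduction depends on how the two problems compare in difficulty. In a deterministic environment, one ordinary policy evaluation yields the zero-variance policy. In a stochastic environment, the sampler does not control the transitions, and Off-VM obeys a nonlinear Bellman equation, just as PO does. The generic methods for such equations take $H$ sequential stages on a tabular model and exponentially many calls to a simulator (Kearns et al., 2002). When the state is hidden, they enumerate exponentially many histories. For PO these obstacles are real: the tabular problem is P-complete and the partially observable one is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987). Quasi-polynomial planning under partial observability is known under an observability assumption (Golowich et al., 2022). For Off-VM, to our knowledge, nothing better than the generic methods was known.

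The question of this paper is therefore: "*Is finding the minimum-variance behavioral policy as hard as finding an optimal policy?*" We answer it negatively. The separation is unconditional for simulators, and it rests on standard complexity assumptions for explicit models. The reason is that a few linearizations solve the Bellman equation of Off-VM across the whole horizon at once.

Several ingredients have precedents. Policy iteration is Newton's method (Puterman & Brumelle, 1979), and Newton's method has dimension-free error reductions on other monotone systems (Etessami et al., 2012). The policy deployed by Liu & Zhang (2024) is, for per-decision IS, the first step of our iteration. Grill et al. (2019) linearize a smooth Bellman operator at a coarse estimate, at a cost polynomial in the accuracy but not in the horizon. Chen & Goldberg (2018) use nested simulation of horizon-free depth for optimal stopping. Guiding a sampler by values tabulated at single states is inspired by approximate counting for automata (Kannan et al., 1995).

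**Outline of the Contributions** After the background (Section 2), we recall the Bellman equation of Off-VM (Section 3). For positive returns, we obtain the sharp rate of policy iteration, and we derive a parallel algorithm for tabular models (Section 4). For returns in $[0,1]$, we give simulator bounds whose exponents match up to a constant at inverse-polynomial accuracy (Section 5). Our main result is a quasi-polynomial approximation scheme for the minimum second moment in explicit partially observable models with finite-memory targets (Section 6). All proofs are in Appendix A.

## 2 PRELIMINARIES

**Decision Processes** A Markov Decision Process (MDP) has a finite state space split into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, a set of $A$ actions, a kernel $P$ from each layer to the next, and a return $f:\mathcal S_H\to[0,\infty)$. States may be whole histories, so $f$ can be any non-negative function of the trajectory. We write
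$$Pg(s,a)=\sum_{s'}P(s'|s,a)g(s'),\qquad \|g\|_{s,a}=\sqrt{P[g^2](s,a)}.$$
The target policy $\pi$ has expected return $J$. Sums over actions range over the support of $\pi(\cdot|s)$.

**Importance Sampling** A behavioral policy $b$ is positive on the support of $\pi$. It yields the unbiased estimate $f(s_H)\prod_t\pi(a_t|s_t)/b(a_t|s_t)$ of $J$. The second moment of this estimate, started from $s$, solves the linear equation
$$U^b=f^2\ \text{ on }\mathcal S_H,\qquad U^b(s)=\sum_a\frac{\pi(a|s)^2}{b(a|s)}\,PU^b(s,a).\tag{1}$$
The variance is $U^b(s_0)-J^2$. We also use Equation (1) for *sub-policies*, which only satisfy $\sum_ab(a|s)\le1$.

**Computation** An *explicit* instance lists all its probabilities and rewards as rationals, for every time step. Its bit length is $n$, so $H\le n$. NC is the class of problems solved by uniform circuits of polynomial size and polylogarithmic depth. An algorithm that calls an approximate solver must be correct for all valid answers of that solver.

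## 3 MINIMUM-VARIANCE BEHAVIORAL POLICY

For a sub-policy $b$ and numbers $x_a\ge0$, the Cauchy–Schwarz inequality gives
$$\sum_a\frac{\pi(a|s)^2}{b(a|s)}x_a\ \ge\ \Big(\sum_a\pi(a|s)\sqrt{x_a}\Big)^2,\tag{2}$$
and the right side is the infimum over $b$. By backward induction, $U^*=\inf_bU^b$ is the square of the solution of the known recursion
$$W^*=f\ \text{ on }\mathcal S_H,\qquad W^*(s)=\sum_a\pi(a|s)\,\|W^*\|_{s,a}.\tag{3}$$
For $f>0$, the minimizer is $b^*(a|s)\propto\pi(a|s)\|W^*\|_{s,a}$. It is the order-2 projection of Metelli et al. (2023), taken over all policies.

Equation (3) nests $H$ square roots. We study its cost through three questions. **(Q1)** How many linear evaluations of the form (1) are needed to solve it? **(Q2)** How many simulator calls are needed when the states cannot be enumerated? **(Q3)** How much time is needed when the state is hidden?

## 4 EXACT POLICY EVALUATION

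### 4.1 CONVERGENCE PROPERTIES

We begin with **(Q1)**. For $f>0$ and a sub-policy $b$, define its greedy update and its efficiency:
$$b^+(a|s)\propto\pi(a|s)\sqrt{PU^b(s,a)},\qquad \tau(b)=\min_s\sqrt{U^*(s)/U^b(s)}\in(0,1].$$
Policy iteration sets $b_{k+1}=b_k^+$.

**Theorem 4.1.** *Let $f>0$ and $\phi(\tau)=\sqrt{\tau(2-\tau)}$.*

*(i) In every MDP, every sub-policy satisfies $\tau(b^+)\ge\phi(\tau(b))$.*

*(ii) Let $U^{b_0}\le KU^*$ with $K\ge2$, and let $\epsilon\in(0,1]$. Then $U^{b_k}\le(1+\epsilon)U^*$ at all states once*
$$k\ge\lceil\log_2\log_2K\rceil+\lceil\log_2\log_2(2/\epsilon)\rceil.$$

*(iii) The map $\phi$ is sharp along whole runs. For every $\tau_0\in(0,1)$ and $k$, there is a sequence of two-action instances and initial policies along which $\tau(b_i)$ tends to the $i$-th iterate $\phi^{\circ i}(\tau_0)$, for all $0\le i\le k$.*

Neither the horizon nor the size of the MDP appears. For the on-policy start $b_0=\pi$, any $K\ge\max\{2,(\max f/\min f)^2\}$ works. Policy iteration for PO behaves differently.

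**Example 4.1.** *At each time $t<H$, the agent either continues or stops with return $1/(t+2)$. Never stopping gives return 1. Started from the policy that always stops, policy iteration for PO corrects one state per iteration, and so it needs $H$ iterations.*

### 4.2 PARALLEL COMPLEXITY

Solving Equation (1) is a product of matrices, which parallelizes.

**Theorem 4.2.** *For explicit MDPs with $f\ge0$, a behavioral policy with $U^b\le(1+2^{-n})U^*$ is computed by uniform circuits of polynomial size and depth $O(\log^3n)$.*

**Corollary 4.3.** *Assume $\mathrm P\ne\mathrm{NC}$. No uniform circuit family of polynomial size and polylogarithmic depth finds a $\frac1{10}$-optimal policy in every explicit MDP with returns in $\{0,1\}$. This holds even if the circuits have gates that solve Off-VM as in Theorem 4.2, on instances of their choice.*

Under this assumption, no parallelizable choice of targets or return transformations reduces PO to polylogarithmically many rounds of Off-VM.

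## 5 SAMPLE-BASED SETTING

We turn to **(Q2)**. A *query* reads $\pi(\cdot|s)$, draws from $P(\cdot|s,a)$, or reads $f(s)$. A *planner* receives the current state, makes queries, and returns a random distribution $\widehat b(\cdot|s)$ that is positive on the support of $\pi$. The agent draws its action from $\widehat b$ and uses the weight $\pi/\widehat b$. Each call uses fresh randomness.

The resulting IS estimate is unbiased. Its second moment is $U^b$, where
$$1/b(a|s)=\mathbb E\big[1/\widehat b(a|s)\big].\tag{4}$$
By Jensen's inequality, $b$ is a sub-policy.

**Theorem 5.1.** *Let $\epsilon\in(0,1/16]$. There is a planner whose IS variance is within $\epsilon$ of the minimum in every MDP with returns in $[0,1]$. It makes $(AH/\epsilon)^{O(\log\log(1/\epsilon))}$ queries per step in expectation, independently of the number of states.*

The planner nests one level of simulation for each iteration of Theorem 4.1. Products of importance weights can have very heavy tails, so each level uses the splitting technique of Kahn & Harris (1951). The unusual exponent cannot be avoided by any planner.

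**Theorem 5.2.** *There is a constant $H_0$ such that the following holds for $H\ge H_0$ and $2^{-H}\le\epsilon\le2^{-64}$. Suppose that a planner has IS variance within $\epsilon$ of the minimum in every MDP with horizon $H$, two actions, and returns in $[0,1]$. Then, at the initial state of some such MDP, its expected number of queries exceeds*
$$H^{(\log_2\log_2(1/\epsilon)-6)/3}.$$
*This holds even if the transition kernel is known.*

With two actions and $\epsilon=1/H$, the query complexity of Off-VM is thus $H^{\Theta(\log\log H)}$. For fixed $\epsilon$ it is polynomial in $H$. In contrast, PO needs $\Omega(2^H)$ queries at constant accuracy, as shown by a binary tree with one rewarding leaf (Kearns et al., 2002).

## 6 PARTIALLY OBSERVABLE SETTING

We now address **(Q3)**. A partially observable MDP (POMDP) has hidden states $x\in\mathcal X$, a set of $O$ observations, an initial distribution, kernels $P_t(x',o'|x,a)$, and rewards $r_t(x,a)\ge0$. The initial observation is fixed. The return is $\sum_{t<H}r_t(x_t,a_t)$, with any discounting absorbed into $r_t$.

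The target has the form $\pi_t(a|o)$. This covers explicit controllers with deterministically updated finite memory, since the memory can be appended to the state and to the observation. Behavioral policies may depend on the entire history of actions and observations. We write $U^b(s_0)$ for the IS second moment and $U^*(s_0)$ for its infimum over all such policies.

**Theorem 6.1.** *There is a randomized algorithm with the following guarantee. Its input is an explicit POMDP with non-negative rewards, a target $\pi_t(a|o)$, and $\epsilon,\delta\in(0,1/2)$. It runs in time*
$$(n/\epsilon)^{O(\log(n/\epsilon))}\,\mathrm{polylog}(1/\delta).$$
*It outputs a number $\widehat U$ and a behavioral policy $b$ that can be evaluated at any history within the same time. With probability at least $1-\delta$,*
$$|\widehat U-U^*(s_0)|\le\epsilon\,U^*(s_0)\qquad\text{and}\qquad U^b(s_0)\le(1+\epsilon)\,U^*(s_0).$$
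*In particular, the variance under $b$ is at most $(1+\epsilon)\mathrm{Var}^*+\epsilon J^2$, where $\mathrm{Var}^*=U^*(s_0)-J^2$.*

The error is relative, so the theorem applies when $J$ is exponentially small. Theorem 5.1 says nothing in that regime. Two further ideas are needed.

**Tabulating the Corners** Let $D=3|\mathcal X|$ and fix a history of length $t$. With its actions held fixed, let $\beta(x,j)$, for $j\in\{0,1,2\}$, be the expectation of $(\sum_{i<t}r_i)^j$ times the indicator that its observations occur and $x_t=x$. Appending $(a,o')$ maps $\beta\in\mathbb R_+^D$ to $B_{t,a,o'}\beta$, where
$$B_{t,a,o'}\big((x',j),(x,i)\big)=P_t(x',o'|x,a)\binom ji r_t(x,a)^{j-i}\quad(i\le j),$$
and the other entries are zero. The second moment of $b$ is the sum, over complete histories, of $\prod_t(\pi^2/b)\cdot\sum_x\beta(x,2)$. By Equation (2), $\sqrt{U^*(s_0)}$ is the initial value of
$$W_H(o,\beta)=\Big(\sum_x\beta(x,2)\Big)^{1/2},\qquad W_t(o,\beta)=\sum_a\pi_t(a|o)\Big(\sum_{o'}W_{t+1}(o',B_{t,a,o'}\beta)^2\Big)^{1/2}.\tag{5}$$

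**Lemma 6.2.** *Let $e_1,\dots,e_D$ be the standard basis. For all $t$, $o$, and $\beta\ge0$,*
$$\max_i\sqrt{\beta_i}\,W_t(o,e_i)\ \le\ W_t(o,\beta)\ \le\ \sum_i\sqrt{\beta_i}\,W_t(o,e_i).$$

Hence polynomially many numbers determine the value of every history up to a factor $D$, and this factor does not grow with the horizon.

**Linearizing from Below** A rough value function does not provide a good starting policy for Theorem 4.1, because the losses of greedy actions multiply over time. We therefore approach the solution from below.

**Lemma 6.3.** *On a layered state space, let*
$$\mathcal Tw(s)=c(s)+\sum_a\lambda(s,a)\|w\|_{s,a},$$
*where $c>0$, $\lambda\ge0$, and $\lambda=0$ on the last layer. Let $v=\mathcal Tv$. Suppose that $0<w\le\mathcal Tw$ and $v\le\rho w$. Then the solution of the linear equation*
$$w^+(s)=c(s)+\sum_a\lambda(s,a)\frac{P[w\,w^+](s,a)}{\|w\|_{s,a}}\tag{6}$$
*satisfies $v\le\frac12(\rho+\rho^{-1})\,w^+$.*

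The algorithm adds a small multiple of the rough value to Equation (5). This barely changes the solution, but it supplies a valid starting point $w$ with polynomial $\rho$. Logarithmically many nested linearizations then reach accuracy $\epsilon$. The corner values are obtained by the same procedure, backward in time. Their errors do not accumulate, because they serve only to guide the sampling.

**Corollary 6.4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. No randomized polynomial-time agent attains half of the optimal return in every explicit POMDP with non-negative rewards. This holds even if it may adaptively call a solver for the task of Theorem 6.1, at inverse-polynomial accuracy, on explicit instances of its choice.*

## 7 DISCUSSION AND CONCLUSIONS

For finite horizons, non-negative returns, and unrestricted behavioral policies, Off-VM avoids the three obstacles that make PO hard. It parallelizes on tabular models, has nearly polynomial simulator cost for bounded returns, and can be approximated in quasi-polynomial time in explicit POMDPs. For the program of Metelli et al. (2023), this means that the inner problem is easier than the problem it serves, and that the hardness of PO must arise in the outer loop. In a POMDP, for example, the next target is in general no longer a small controller, so Theorem 6.1 cannot simply be iterated.

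Our algorithms assume a model or a simulator, and they do not address parametric policy classes. We have not optimized the constants in the exponents. We leave open whether Theorem 6.1 can be made polynomial. By Theorem 5.2, a polynomial algorithm could not treat the history tree as a black box.

# A PROOFS AND DERIVATIONS

We write $\Delta(b)=-2\log\tau(b)=\max_s\log(U^b(s)/U^*(s))$. We use two facts about shifting the return by $\eta>0$:
$$U^b_f\le U^b_{f+\eta},\qquad W^*_{f+\eta}\le W^*_f+\eta.\tag{7}$$
The first is monotonicity of Equation (1). The second follows from Equation (3) by Minkowski's inequality and backward induction.

## A.1 PROOFS OF SECTION 4

**Proof of Theorem 4.1.** (i) Let $u=U^b$, $v=U^*$, $\tau=\tau(b)$, and
$$F(x,y)=\frac{2\sqrt{xy}-\tau x}{2-\tau}.$$
The function $F$ is concave, and $F(x,x)=x$. For fixed $y$, it increases in $x$ up to $x=y/\tau^2$, where it attains its maximum $y/(\tau(2-\tau))$. It therefore suffices to prove that $U^{b^+}\le F(u,v)$.

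On $\mathcal S_H$, both sides equal $f^2$. Suppose that the inequality holds on the layer after $s$. Put $\pi_a=\pi(a|s)$, $u_a=Pu(s,a)$, $v_a=Pv(s,a)$, and $z=\sum_a\pi_a\sqrt{u_a}$. Then $\pi_a^2/b^+(a|s)=z\pi_a/\sqrt{u_a}$. By Equation (1), Jensen's inequality, and Equation (3),
$$U^{b^+}(s)\le z\sum_a\pi_a\frac{F(u_a,v_a)}{\sqrt{u_a}}=\frac{2z\sum_a\pi_a\sqrt{v_a}-\tau z^2}{2-\tau}=F(z^2,v(s)).$$
Equation (2) and the definition of $\tau$ give $z^2\le u(s)\le v(s)/\tau^2$. Hence $F(z^2,v(s))\le F(u(s),v(s))$, which completes the induction.

(ii) Let $K_k=\tau(b_k)^{-2}$. Since $\phi(\tau)\ge\sqrt\tau$, we have $K_{k+1}\le\sqrt{K_k}$. Thus $K_k\le2$ after $\lceil\log_2\log_2K\rceil$ steps. Moreover,
$$1-\phi(\tau)^2=(1-\tau)^2\le(1-\tau^2)^2,$$
so $j$ further steps give $1-1/K_k\le2^{-2^j}$. Once this is at most $\epsilon/2$, we have $K_k\le1+\epsilon$.

(iii) Take a chain with actions *stop* and *continue*, and with $f\equiv1$. After stopping, all policies play one fixed action. The target stops with probability $p$, and $U^*\equiv1$.

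Let $b$ stop with probability $c_mp$ when $m$ decisions remain, where $c_m\in(0,1]$. Its second moments and its greedy update satisfy
$$u_0=1,\qquad u_m=\frac p{c_m}+\frac{(1-p)^2}{1-c_mp}\,u_{m-1},\qquad c_m^+=\frac1{p+(1-p)\sqrt{u_{m-1}}}\in(0,1].$$
The coefficient of $u_{m-1}$ is at most $1-p$. Therefore $c_m\to c>0$ implies
$$u_m\to\frac{1-cp}{c(2-c-p)}.$$
As $m\to\infty$ and then $p\to0$, both $u_m^{-1/2}$ and $c_m^+$ tend to $\phi(c)$.

Choose $b_0$ with $c_m\equiv c$, where $\phi(c)=\tau_0$, and let $H\to\infty$ and then $p\to0$. For $b_0$, the sequence $u_m$ increases, so $\tau(b_0)\to\tau_0$. Applying the preceding computation repeatedly at the initial state gives $\limsup\tau(b_i)\le\phi^{\circ i}(\tau_0)$. Part (i) gives the reverse inequality. ∎

**Proof of Theorem 4.2.** Let $\zeta=2^{-n-4}$. Every positive value $W^*(s)$ is at least the contribution of one path to the expected return from $s$, and hence at least $2^{-\mathrm{poly}(n)}$. By Equation (7), some $\eta=2^{-\mathrm{poly}(n)}$ therefore ensures $W^*_{f+\eta}\le(1+\zeta)W_f^*$ wherever $W_f^*>0$. Where $W^*_f=0$, every behavioral policy has $U_f^b=0$.

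Run policy iteration for $f+\eta$ from $b_0=\pi$, so that $\Delta(b_0)\le\mathrm{poly}(n)$. Round each update down to a sub-policy $b_{k+1}\ge e^{-\zeta/H}b_k^+$. By Lemma A.2, $\Delta(b_k)$ stays polynomial. All entries of $b_k^+$ on the support of $\pi$ are then at least $2^{-\mathrm{poly}(n)}$, so a fixed polynomial number of bits suffices for the rounding.

By Lemmas A.2 and A.1(i), $\Delta(b_k)\le2\zeta$ after $O(\log n)$ iterations. Each iteration consists of iterated matrix products and of approximate square roots and divisions. These have uniform circuits of polynomial size and depth $O(\log^2n)$ (Cook, 1985).

Finally, assign the missing probability to any action, which cannot increase $U^b$. We obtain $U_f^b\le e^{2\zeta}(1+\zeta)^2U_f^*\le(1+2^{-n})U_f^*$. ∎

**Proof of Corollary 4.3.** By Theorem 4.2, the Off-VM gates can be replaced by NC circuits.

We use the following result of Goldwasser et al. (2015). Every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time, with completeness at least $2/3$ and soundness at most $1/3$.

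Take the time-stamped configurations of the verifier as states, the bits of the prover as actions, the coins as transitions, and acceptance as the return. This explicit MDP can be built in logarithmic space. Since the coins are public, its optimal value is the maximum acceptance probability. A $\frac1{10}$-optimal policy thus has value above $1/2$ exactly on the members of the language. That value is an iterated matrix product, so the language would be in NC. ∎

## A.2 PROOFS OF SECTION 5

**Proof of Theorem 5.1.** Set $\eta=\epsilon/6$, $\zeta=\epsilon/32$, $B=16/\eta^2$, and $\xi=\zeta/(HB^3)$. We work with the return $f+\eta$, for which $\eta^2\le U^*\le4$.

We construct planners $\widehat b_k$, with associated sub-policies $b_k$ as in Equation (4), such that
$$\pi/\widehat b_k\le B\ \text{ always},\qquad\Delta(b_k)\le\log(4/\eta^2).\tag{8}$$
The second condition implies $1/B\le U^{b_k}\le B$. Both conditions hold for $\widehat b_0=\pi$.

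Given $\widehat b_k$, consider the following rule at a state $s$: call $\widehat b_k$, draw $a\sim\pi(\cdot|s)$ and $s'\sim P(\cdot|s,a)$, and output $s'$ with weight $g=\pi(a|s)/\widehat b_k(a|s)$. Take $c=(f+\eta)^2$ on the last layer and $c=0$ elsewhere. The function $V$ of Lemma A.3 is then $U^{b_k}$.

The planner $\widehat b_{k+1}$ uses that lemma to estimate each $u_a=PU^{b_k}(s,a)$ with mean squared error at most $\xi^2$. It clips the estimates $\widehat u_a$ to $[1/B,B]$, and returns the distribution proportional to $\pi(a|s)\sqrt{\widehat u_a}$. Thus
$$\frac{\pi(a|s)}{\widehat b_{k+1}(a|s)}=\sum_{a'}\pi(a'|s)\sqrt{\widehat u_{a'}/\widehat u_a}\le B.$$

On $[1/B,B]^2$, both partial derivatives of $\sqrt{x/y}$ are bounded in absolute value by $B^2/2$. Since $\pi/b_k^+\ge1/B$, it follows that
$$\frac\pi{b_{k+1}}\le\frac\pi{b_k^+}+B^2\xi\le(1+B^3\xi)\frac\pi{b_k^+}.$$
Hence $b_{k+1}\ge e^{-\zeta/H}b_k^+$, and Lemma A.2 shows that Equation (8) is preserved.

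By Lemma A.1(i), $\Delta(b_k)\le2\zeta$ for some $k=O(\log\log(1/\epsilon))$. By Equation (7),
$$U^{b_k}_f\le e^{2\zeta}U^*_{f+\eta}\le U^*_f+3\eta+16\zeta=U^*_f+\epsilon.$$
Each level multiplies the expected number of queries by $\mathrm{poly}(A,H,1/\epsilon)$, which gives the stated cost. ∎

**Proof of Theorem 5.2.** We construct random instances in which only the returns are unknown. The actions are $\pm1$ and the target is uniform. Fix integers $L$ and $N$.

*Step 1: blocks.* A block has a level and a sign $\theta\in\{+,-\}$. A level-0 block is a terminal state, with return 1 if $\theta=+$ and return 0 otherwise.

A level-$(j+1)$ block begins with a tree of depth $L$. At each node $w$, the agent chooses $a$, the environment draws a fair coin $o\in\{\pm1\}$, and the process moves to the child $(w,a,o)$. Each node has an independent uniform hidden sign $\chi_w$. The *increment* of this move is
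$$\chi_w\,o\quad\text{if }\theta=+,\qquad\qquad\chi_w\,a\quad\text{if }\theta=-.$$
For a node $u$ of depth $L$, let $X(u)$ be the sum of the increments leading to $u$, and set
$$p(u)=\tfrac12+\tfrac14\,\mathrm{clip}_{[-1,1]}\big(X(u)/\sqrt L\big).$$
From $u$, either action leads to a uniformly chosen one of $N$ level-$j$ blocks attached to $u$. Their signs are drawn independently, each being $+$ with probability $p(u)$. Given their signs, these blocks are generated independently.

*Step 2: values.* Let $N\to\infty$ with $L$ and the level fixed. The number of nodes is polynomial in $N$. By Hoeffding's inequality and a union bound, the fractions of positive blocks at all nodes $u$ converge to $p(u)$ uniformly, in probability. By induction on $j$, the value $U^*$ at the root of every level-$j$ block of sign $\theta$ converges in the same sense to a constant $U_j^\theta\in[0,1]$, which we now compute.

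We have $U_0^+=1$ and $U_0^-=0$. Let $Z$ be a sum of $L$ fair signs divided by $\sqrt L$, and put
$$p=\tfrac12+\tfrac14\mathrm{clip}_{[-1,1]}(Z),\qquad Y=pU_j^++(1-p)U_j^-.$$
In a positive block, both actions produce a fair increment, so Equation (3) averages $U^*$ along the walk. In a negative block, the action determines the increment, so Equation (3) averages $\sqrt{U^*}$. Hence
$$U^+_{j+1}=\mathbb E[Y],\qquad U^-_{j+1}=\big(\mathbb E\sqrt Y\big)^2.$$

Let $d_j=U_j^+-U_j^-$. Since $\min\{1,z^2\}\ge z^2-z^4/4$ and $\mathbb EZ^4\le3$, we have $\mathrm{Var}[p]\ge1/64$. Also $|\sqrt x-\sqrt y|\ge|x-y|/2$ on $[0,1]$. Therefore
$$d_{j+1}=\mathrm{Var}\big[\sqrt Y\big]\ge\frac{\mathrm{Var}[Y]}4\ge\frac{d_j^2}{256},\qquad\text{and so}\qquad d_j\ge2^{-2^{j+3}}.\tag{9}$$

*Step 3: indistinguishability.* Fix $Q\ge2$ and let $\rho=\log_2Q/\sqrt L$. Let $\mathbf y$ assign returns in $\{0,1\}$ to $|\mathbf y|\le Q$ terminal states of a level-$j$ block. Let $P_j^\theta(\mathbf y)$ be its probability under the sign $\theta$. We claim that
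$$|P_j^+(\mathbf y)-P_j^-(\mathbf y)|\le\rho^j\,|\mathbf y|\,\big(P_j^+(\mathbf y)+P_j^-(\mathbf y)\big).\tag{10}$$
This is immediate for $j=0$. At level $j+1$, split $\mathbf y$ into its non-empty restrictions $\mathbf y_i$ to level-$j$ blocks. Let $u_i$ be the node to which block $i$ is attached, and call these nodes *marked*. Then
$$P_{j+1}^\theta(\mathbf y)=\mathbb E^\theta\prod_i\ell_i(p(u_i)),\qquad\ell_i(p)=pP_j^+(\mathbf y_i)+(1-p)P_j^-(\mathbf y_i).$$
On $[\frac14,\frac34]$, each $\ell_i$ is positive, and the induction hypothesis gives $|(\log\ell_i)'|\le4\rho^j|\mathbf y_i|$.

We couple the two signs along heavy paths (Sleator & Tarjan, 1983). At each node $w$, let $(a_w,o_w)$ lead to a child with the largest number of marked descendants. Given the hidden signs $\chi^+$ of the positive block, set
$$\chi_w^-=\chi_w^+a_wo_w.$$
These are again independent uniform signs, and the two increments agree on the move $(a_w,o_w)$.

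Any other move at least halves the number of marked descendants. The path to a marked node therefore contains at most $\log_2Q$ other moves. The two values of $X(u_i)$ differ by at most $2\log_2Q$, and so the two values of $p(u_i)$ differ by at most $\rho/2$.

The two products, and hence their expectations, are thus within a factor $\exp(2\rho^{j+1}|\mathbf y|)$ of each other. Since $|x-y|/(x+y)\le\frac12|\log(x/y)|$, Equation (10) follows.

Each leaf of a decision tree of depth at most $Q$ corresponds to such an assignment $\mathbf y$. Sum Equation (10) over the leaves and average over internal randomness. For every adaptive algorithm that reads at most $Q$ returns, the output laws under the two signs are then within total variation $Q\rho^j$.

*Step 4: a good planner identifies the sign.* Let
$$j=\lfloor\log_2\log_2(1/\epsilon)\rfloor-5,\qquad L=\lfloor(H-1)/j\rfloor-1.$$
Then $1\le j\le\log_2H$, and Equation (9) gives $\epsilon\le d_j^2/1000$.

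At the initial state, action $+1$ enters a level-$j$ block of sign $\theta$. Action $-1$ leads to the fixed return $y=\frac12\big(\sqrt{U_j^+}+\sqrt{U_j^-}\big)$. We pad all paths to length $H$.

Let $w$ be the value of $W^*$ at the root of the block. We have $|\sqrt{U_j^\theta}-y|\ge d_j/4$. So for large $N$, with probability at least $0.99$, the difference $w-y$ has sign $\theta$ and magnitude at least $d_j/5$.

If the planner gives probability $q$ to action $+1$, the conditional second moment is at least
$$\frac14\Big(\frac{w^2}q+\frac{y^2}{1-q}\Big).$$
This convex function has infimum $U^*(s_0)=(w+y)^2/4$, at $q=w/(w+y)$. At $q=\frac12$ it exceeds the infimum by $(w-y)^2/4\ge d_j^2/100$.

Guess $\theta=+$ exactly when $q>\frac12$. On the instances just described, a wrong guess costs at least $d_j^2/100$, so an $\epsilon$-accurate planner errs with probability at most $0.1$.

Suppose that the planner makes at most $H^{j/3}$ queries in expectation, and stop it after $Q=\lceil10H^{j/3}\rceil$ queries. Under either sign, the guess is correct with probability at least $0.79$. Step 3 then forces $Q\rho^j\ge0.58$.

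However, for large $H$ we have $\log_2Q\le\log_2^2H$ and $L\ge H/(2\log_2H)$, so
$$Q\rho^j\le11\big(\sqrt2\,H^{-1/6}\log_2^{5/2}H\big)^j<\tfrac12.$$
This contradiction proves the theorem. ∎

## A.3 PROOFS OF SECTION 6

**Proof of Lemma 6.2.** The function $W_H(o,\cdot)$ is non-decreasing, subadditive, and homogeneous of degree $1/2$. Equation (5) preserves these properties, by non-negativity of the matrices and Minkowski's inequality. Monotonicity and homogeneity give the lower bound. Subadditivity and homogeneity give the upper bound. ∎

**Proof of Lemma 6.3.** Let
$$F(x,y)=\frac{y^2/x+\rho^2x}{1+\rho^2}.$$
This function is convex and homogeneous of degree one, hence subadditive. It satisfies $F(x,x)=x$ and $F(x,y)\ge2\rho y/(1+\rho^2)$. It is non-decreasing in $x$ for $x\ge y/\rho$.

It suffices to prove $w^+\ge F(w,v)$, which we do by backward induction. Direct substitution gives
$$\frac{P[w\,F(w,v)](s,a)}{\|w\|_{s,a}}=F\big(\|w\|_{s,a},\|v\|_{s,a}\big).$$
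Therefore
$$w^+(s)\ge F(c(s),c(s))+\sum_a\lambda(s,a)F\big(\|w\|_{s,a},\|v\|_{s,a}\big)\ge F(\mathcal Tw(s),v(s))\ge F(w(s),v(s)).$$
The last step uses $\mathcal Tw\ge w\ge v/\rho$. On the last layer the sum vanishes, so the same chain starts the induction. ∎

**Proof of Theorem 6.1.** Call $s=(t,o,\beta)$ a node. We write $W(s)$ for its value in Equation (5), and $sao'$ for its successors. A *guide for time $t$* is a table of numbers
$$\omega_{t,o,i}\in\big[\tfrac12W_t(o,e_i),\,W_t(o,e_i)\big].$$
By Lemma 6.2, the function $G(s)=\max_i\sqrt{\beta_i}\,\omega_{t,o,i}$ satisfies
$$G\le W\le2D\,G.\tag{11}$$

Steps 1–3 assume guides for all times from $t$ onward. They estimate $W$ at any given node of time $t$, with relative error $\gamma\in(0,1/2)$.

*Step 1: normalization.* By Equation (11), $W(s)=0$ exactly when $G(s)=0$. We answer zero at such nodes and delete them, together with any action left without successors.

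Let $\sigma=\gamma/(8H)$. Define $\overline W=W$ at time $H$, and otherwise
$$\overline W(s)=\sigma G(s)+\sum_a\pi(a|s)\Big(\sum_{o'}\overline W(sao')^2\Big)^{1/2}.$$
Since $G\le W$, backward induction gives
$$W\le\overline W\le(1+\sigma)^HW\le e^{\gamma/8}W.\tag{12}$$

The function $v=\overline W/(\sigma G)$ solves $v=\mathcal Tv$ for the operator of Lemma 6.3, with
$$P(sao'|s,a)\propto G(sao')^2,\qquad\lambda(s,a)=\frac{\pi(a|s)}{G(s)}\Big(\sum_{o'}G(sao')^2\Big)^{1/2}.$$
Here $c=1$ before time $H$, and $c=W/(\sigma G)\ge1$ at time $H$. All these coefficients are computable with polynomially many operations.

Let $R=4D/\sigma$. Equations (11) and (12) give $1\le v\le R$. Consequently $\sum_a\lambda(s,a)\le R$.

*Step 2: nested linearization.* Let $\zeta=\gamma/24$ and $\xi=\zeta/(6H)$. We construct deterministic functions $w_k$ with
$$1\le w_k\le\mathcal Tw_k,\qquad w_k\le v.\tag{13}$$
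We also construct estimators $\widehat w_k(s)\ge1$ of $w_k(s)$, with mean squared error at most $\xi^3/(AO)$. We start with $w_0=\widehat w_0=1$.

Given $\widehat w_k$, define the following rule at a non-terminal node $s$. Call $\widehat w_k$ once at every successor, and form
$$\widehat\ell(a,o')=\lambda(s,a)\,P(sao'|s,a)\,\frac{\widehat w_k(sao')}{\|\widehat w_k\|_{s,a}}.$$
Output the weight $g=\sum_{a,o'}\widehat\ell(a,o')$, and a successor drawn with probabilities $\widehat\ell/g$. By Cauchy–Schwarz, every function $z\ge0$ satisfies
$$\sum_{a,o'}\widehat\ell(a,o')\,z(sao')\le\sum_a\lambda(s,a)\|z\|_{s,a},\tag{14}$$
whatever values the estimates take. In particular, $g\le R$.

Define $w_{k+1}$ by the linear equation
$$w_{k+1}(s)=c(s)+\sum_{a,o'}\mathbb E\big[\widehat\ell(a,o')\big]\,w_{k+1}(sao').$$
By Equation (14), $1\le w_{k+1}\le\mathcal Tw_{k+1}$. Backward induction then gives $w_{k+1}\le v\le R$, so Equation (13) is preserved.

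Lemma A.3, with $B=R$, supplies $\widehat w_{k+1}$. It makes $\mathrm{poly}(n/\gamma)$ calls to $\widehat w_k$ in expectation. Its output is at least 1, because the first particle collects $c\ge1$.

*Step 3: convergence and cost.* By Chebyshev's inequality and a union bound, with probability at least $1-\xi$, all estimates within one call of the rule have relative error at most $\xi$. On the complementary event, $\widehat\ell$ is still non-negative.

Hence each $\mathbb E[\widehat\ell(a,o')]$ is at least $(1-\xi)^3$ times the corresponding coefficient of Equation (6) for $w=w_k$. It follows that
$$w_{k+1}\ge(1-\xi)^{3H}w_k^+\ge e^{-\zeta}w_k^+.$$

Let $\Delta_k$ be the maximum of $\log(v/w_k)$ over the given node and its descendants. Lemma 6.3 yields
$$\Delta_0\le\log R,\qquad\Delta_{k+1}\le\log\cosh\Delta_k+\zeta.$$
By Lemma A.1(ii), $\Delta_k\le\gamma/8$ for some $k=O(\log(n/\gamma))$.

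Together with Equation (12), this shows that $\sigma G(s)\widehat w_k(s)$ lies in
$$\big[e^{-\gamma/8}(1-\xi),\ e^{\gamma/8}(1+\xi)\big]\,W(s)\ \subset\ \big[1-\tfrac\gamma2,\ 1+\tfrac\gamma2\big]\,W(s)$$
with probability at least $0.9$. The expected number of operations is at most $T=(n/\gamma)^{O(\log(n/\gamma))}$. We abort a run after $10T$ operations, which leaves success probability at least $0.8$.

Finite precision suffices. All real quantities are formed from non-negative numbers by sums, products, quotients, maxima, and square roots. Each operation at most doubles the logarithmic relative error and adds one rounding error. The laws of the random choices are Lipschitz in their parameters. Floating-point numbers with $\mathrm{poly}(T)$ bits therefore reproduce the random choices of the exact run with probability $0.99$, and keep the relative error below $\gamma$.

The median of $O(\log(1/\delta'))$ independent runs has relative error at most $\gamma$, except with probability $\delta'$.

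*Step 4: building the guides.* At time $H$, the corner values are known exactly. Suppose that guides are available after time $t$. For each corner $(t,o,e_i)$, estimate $W$ at all its successors with relative error $1/4$. Substitute the estimates into Equation (5) and multiply by $3/4$.

The result lies in $[\frac9{16},\frac{15}{16}]\,W_t(o,e_i)$, so it is a valid guide entry even after rounding. There are polynomially many estimates in total. We choose $\delta'$ so that all of them succeed with probability at least $1-\delta/2$.

*Step 5: the behavioral policy.* Set $\gamma=\epsilon/(12H)$ and $\delta'=\delta/(2(H+1)(AO)^H)$. Draw one random string for the estimator and use it at every history. By a union bound, with probability at least $1-\delta/2$, the estimator is accurate at all histories simultaneously. Let $\widehat U$ be the square of the estimate at the root.

At a history $s$, let $Z_a=(\sum_{o'}W(sao')^2)^{1/2}$, and let $\widehat Z_a$ be its plug-in estimate. Define
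$$b(a|s)=(1-\gamma)\frac{\pi(a|s)\widehat Z_a}{\sum_{a'}\pi(a'|s)\widehat Z_{a'}}+\gamma\,\pi(a|s),$$
with $b=\pi$ if the denominator vanishes. This is always a valid behavioral policy.

On the success event, $b(a|s)\ge(1-\gamma)^3\pi(a|s)Z_a/W(s)$ whenever $W(s)>0$. Hence, at every history,
$$\sum_a\frac{\pi(a|s)^2}{b(a|s)}Z_a^2\le(1-\gamma)^{-3}\,W(s)^2.$$
Backward induction gives
$$U^b(s_0)\le(1-\gamma)^{-3H}U^*(s_0)\le e^{\epsilon/2}U^*(s_0).$$
Since $e^{\epsilon/2}\le1+2\epsilon/3$, there is room to round $b$ to rational probabilities. ∎

**Proof of Corollary 6.4.** We use a standard construction (cf. Burago et al., 1996; Lusena et al., 2001). Given a 3-CNF formula with $m$ clauses, build a POMDP with a single observation and $3m$ phases.

In each phase, the environment secretly draws a uniform clause, and the agent writes an assignment, one variable per step. The hidden state records the clause, whether it has been satisfied, and whether all earlier phases succeeded. A final reward of 1 is paid if every phase succeeds.

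The optimal value is 1 if the formula is satisfiable. Otherwise it is at most $(1-1/m)^{3m}<0.05$. Simulating an agent that attains half of the optimum therefore decides satisfiability. Answering its calls with the algorithm of Theorem 6.1 would do so in randomized time $n^{O(\log n)}$. ∎

## A.4 TECHNICAL LEMMAS

**Lemma A.1.** *Let $0<\zeta\le1/4$ and $\Delta_k\ge0$.*

*(i) If $\Delta_{k+1}\le\min\{\Delta_k/2,\Delta_k^2/4\}+\zeta$, then $\Delta_k\le2\zeta$ after $O(\log(2+\Delta_0)+\log\log(1/\zeta))$ steps.*

*(ii) If $\Delta_{k+1}\le\log\cosh\Delta_k+\zeta$, then $\Delta_k\le3\zeta$ after $O(\Delta_0+\log(1/\zeta))$ steps.*

*Proof.* (i) We have $\Delta_k\le2^{-k}\Delta_0+2\zeta$, which is at most 1 after $O(\log(2+\Delta_0))$ steps. We also have $\Delta_{k+1}\le\max\{\Delta_k^2/2,2\zeta\}$. So $j$ further steps give the bound $\max\{2^{1-2^j},2\zeta\}$.

(ii) For $\Delta\ge1$, we have $\log\cosh\Delta\le\Delta-\frac12$, so each step gains at least $\frac14$. For $\Delta\le1$, we have $\log\cosh\Delta\le\Delta/2$. So $j$ further steps give the bound $2^{-j}+2\zeta$. ∎

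**Lemma A.2.** *Let $f>0$, and let $b,b'$ be sub-policies with $b'\ge e^{-\zeta/H}b^+$. Then*
$$\Delta(b')\le\min\{\Delta(b)/2,\ \Delta(b)^2/4\}+\zeta.$$

*Proof.* Equation (1) gives $U^{b'}\le e^\zeta U^{b^+}$. With $x=\Delta(b)/2$, Theorem 4.1(i) gives
$$\Delta(b^+)\le\psi(x):=x-\log(2-e^{-x}).$$
Clearly $\psi(x)\le x$. Moreover, $\psi(0)=0$ and $\psi'(x)=2(1-e^{-x})/(2-e^{-x})\le2x$, so $\psi(x)\le x^2$. ∎

**Lemma A.3** (Splitting). *Let $B\ge1$ and $c\ge0$. Suppose that a randomized rule maps each non-terminal state $s$ to a state $s'$ in the next layer and a weight $g\in[0,B]$. Let $V=c$ on the last layer and $V(s)=c(s)+\mathbb E[gV(s')]$ elsewhere. Assume that $1/B\le V\le B$.*

*Given samples from a distribution $\mu$ on one layer, one can estimate $\mathbb E_\mu V$ with mean squared error at most $\xi^2\le1$. The expected number of samples, calls to the rule, and evaluations of $c$ is $O(H^2B^8/\xi^2)$.*

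*Proof.* Start one particle from $\mu$. A particle at $s$ collects $c(s)$. If $s$ is not terminal, the particle calls the rule with fresh randomness. It is then replaced by $M$ particles at $s'$, where $M\in\{\lfloor g\rfloor,\lceil g\rceil\}$ has conditional mean $g$. Let $Y$ be the total amount collected.

The amount collected before time $t$, plus the sum of $V$ over the particles alive at time $t$, is a martingale whose final value is $Y$. Hence $\mathbb EY=\mathbb E_\mu V\le B$. Since $V\ge1/B$, the expected population at each time is at most $B^2$.

Given the past, the particles move independently. Each contributes variance at most $(B+1)^2B^2\le4B^4$ to the next increment. Therefore
$$\mathrm{Var}[Y]\le B^2+4HB^6\le5HB^6.$$
One run involves at most $(H+1)B^2$ particles in expectation. Averaging $\lceil5HB^6/\xi^2\rceil$ independent runs proves the claim. ∎
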